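\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Toep}{Toep}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Displacement Rank Determines the Number of Toeplitz Factors of a Matrix up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every square matrix is a product of Toeplitz matrices, and it has recently been asked how many factors a given matrix needs. Displacement rank gives a lower bound, but the known general upper bounds grow with the order $n$. We answer the question up to a constant factor. Let $r$ be the rank of the matrix $(M_{i+1,j+1}-M_{ij})$. First, we prove over every infinite field that the minimum number of factors lies between $r/2+1$ and $2r+9$, and is at most $2r+1$ if $M$ is invertible. We then show that a generic complex matrix with a given $r$ needs at least $3r/2+1$ factors when $n$ is large. If the factors must be triangular Toeplitz matrices, the worst case over invertible matrices is instead $\Theta(\sqrt{n(r+1)})$. Finally, we give a polynomial-time randomized algorithm that finds a factorization of length at most $4k+5$ whenever one of length $k$ exists.
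\end{abstract}

\section{Introduction}
A Toeplitz matrix is constant along its diagonals. It is described by $2n-1$ numbers and can be applied to a vector in nearly linear time. Ye and Lim \cite{YL} proved that every complex $n\times n$ matrix is a product of at most $2n+5$ such matrices, and that a generic one is a product of $\lfloor n/2\rfloor+1$.

\textbf{The Toeplitz Number:} The least number of Toeplitz factors of $M$ is called its \emph{Toeplitz number} $\Toep(M)$ \cite{GMS}. Garc\'ia-Marco, M\'arquez-Corbella and Seco \cite{GMS} studied it for small orders and special ranks. Ju and Kim \cite{JK} posed the problem of finding it for a given matrix. They obtain lower bounds from displacement rank, and they seek upper bounds numerically, by alternating minimization.

\textbf{Benefits of Short Factorizations:} A real or complex product of $k$ Toeplitz matrices takes $O(kn)$ storage and is applied in $O(kn\log n)$ operations. This improves on a dense matrix only if $k\ll n$. The matrices of interest are therefore those for which the bounds of \cite{YL} are far from tight.

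\textbf{Motivation of This Work:} A short product of Toeplitz matrices has low displacement rank (LDR). We ask for the converse. Classical formulas write an LDR matrix as a short \emph{sum} of products. They do not give a single product, and the products of $k$ Toeplitz matrices have only about half the dimension of the LDR class that contains them. To our knowledge, no bound on $\Toep(M)$ in terms of displacement rank alone was known.

\textbf{Technical Preview and Contributions:} Our main step resembles the idea behind the universal approximation theorem of Zhao et al.\ \cite{Z}: any vector can be prescribed as a column of a matrix of displacement rank one. They prescribe the weights of a neuron. We prescribe a displacement generator of $M$ and divide $M$ by the resulting matrix. If the displacement operator is chosen afresh at each step, every division lowers the displacement rank by one. With $r$ as in the abstract, the results are as follows.
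\begin{itemize}
\item Over every infinite field, $r/2+1\le\Toep(M)\le 2r+9$, and $\Toep(M)\le2r+1$ for invertible $M$. There is no genericity assumption and no dependence on $n$.
\item The lower bound is attained, but for large $n$ a generic matrix of displacement rank $r$ needs at least $\lceil3r/2\rceil+1$ factors. Counting parameters, which gives the exact generic answer in \cite{YL}, would predict $r+1$.
\item With triangular Toeplitz factors the worst case is $\Theta(\sqrt{n(r+1)})$, and also allowing circulant and skew-circulant factors does not change this. In particular, a single generic Toeplitz matrix needs $\Theta(\sqrt n)$ such factors.
\item The Toeplitz number can be approximated within a constant factor, together with a factorization, in $O((r+1)n^3)$ expected field operations.
\end{itemize}
We do not determine $\Toep(M)$ exactly. The best coefficient of $r$ in the upper bound is left between $3/2$ and $2$.

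\textbf{Outline:} Section 2 discusses earlier work, and Section 3 fixes notation and states the problem. The factorization theorem is proved in Section 4. Section 5 examines how far it can be improved. Section 6 gives the algorithm, and Section 7 closes the paper.

\section{Related Work}
\textbf{\textit{Products of Structured Matrices: }}Besides the bounds quoted above, \cite{YL} gives $2\lfloor n/2\rfloor+2$ factors for invertible matrices. These existence proofs require an algebraically closed field. \cite{GMS} showed that the generic bound can fail for $n=3$, that matrices of rank one need at most three factors, and that the Toeplitz number is computable by Gr\"obner bases, although this already appears intractable for $n=4$. \cite{JK} introduced border factorization length and used displacement rank for lower bounds. The lower bound $r/2+1$ is of that kind, and we do not claim it as new. For alternating diagonal and circulant factors, see \cite{HP} and the bounds in terms of ordinary rank in \cite{ANCA}.

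\textbf{\textit{Displacement Structure and Other Tools: }}Displacement rank and its additive formulas go back to \cite{KKM}; see \cite{Pan}, and \cite{SSK,Z} for their use in neural networks. The link between Toeplitz and companion matrices is classical \cite{HR}, and Lemma \ref{lcol} is a form of Barnett's factorization \cite{Bar}. Lemmas \ref{lcyc} and \ref{lfeed} are versions of facts from control theory \cite{Won,BP}, which we prove for infinite fields. Section 5.2 uses Schur complements as in \cite{BA}, Whitehead's lemma, and a two-form modelled on the symplectic form on rational functions \cite{AH}.

\section{Preliminaries on LDR Matrices and Toeplitz Factorizations}
\subsection{Matrix Displacement}
Throughout, $F$ is an infinite field and $n\ge2$. Let $Z$ be the lower shift, so that $Ze_i=e_{i+1}$ and $Ze_n=0$. For a matrix $X$, possibly rectangular, put
\[
\Delta(X)=(X_{i+1,j+1}-X_{ij})_{i,j},\qquad \delta(X)=\rank\Delta(X).
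\]
We call $\delta(X)$ the \emph{displacement rank}. It vanishes exactly when $X$ is Toeplitz. For square $X$, deleting the first row and last column of $ZX-XZ$ leaves $-\Delta(X)$. We write
\[
K(A,g)=[\,g\,|\,Ag\,|\cdots|\,A^{n-1}g\,]
\]
for the Krylov matrix.

\begin{lemma}\label{lbasic}
The displacement rank has the following properties.

i) $\delta(X+Y)\le\delta(X)+\delta(Y)$, $\ \delta(XY)\le\delta(X)+\delta(Y)+2$, and $\delta(X)\le2\rank X$.

ii) For square $X$, $\ \delta(X)\le\rank(ZX-XZ)\le\delta(X)+2$. For invertible $X$, $\ \delta(X^{-1})\le\delta(X)+2$.

iii) Passing to a contiguous block does not increase $\delta$. Surrounding a matrix by zeros increases it by at most $4$.

iv) A square $X$ is a sum of $\delta(X)+2$ products $LU$, where $L$ and $U$ are lower and upper triangular Toeplitz matrices.
\end{lemma}
\begin{proof}
Let $X^+$ be $X$ without its first row and column, and $X^-$ be $X$ without its last row and column. Then $\Delta(X)=X^+-X^-$. Each $(XY)^\pm-X^\pm Y^\pm$ has rank at most one, and
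\[
X^+Y^+-X^-Y^-=\Delta(X)Y^++X^-\Delta(Y).
\]
This gives i). Part ii) follows from the description of $\Delta$ above and from $ZX^{-1}-X^{-1}Z=-X^{-1}(ZX-XZ)X^{-1}$. In iii), the first operation takes a block of $\Delta(X)$, and the second borders it by at most two nonzero rows and two nonzero columns. For iv), write $X-ZXZ^T$ as a sum of $\delta(X)+2$ terms $g_ih_i^T$. Then
\[
X=\sum_{j\ge0}Z^j(X-ZXZ^T)(Z^T)^j=\sum_iK(Z,g_i)K(Z,h_i)^T.\qedhere
\]
\end{proof}

By i), a product of $k$ Toeplitz matrices has $\delta\le 2k-2$. Hence
\begin{equation}\label{elow}
\Toep(M)\ge\delta(M)/2+1.
\end{equation}

\subsection{Companion Operators}
A \emph{row companion} is a matrix $R=Z+e_1u^T$, and a \emph{column companion} is a matrix $C=Z+ve_n^T$. For such matrices,
\begin{equation}\label{eint}
RX=XC\quad\Longrightarrow\quad X\text{ is Toeplitz},
\end{equation}
because $ZX-XZ$ is then supported on the first row and last column. Let $X^\sharp$ be the reflection of $X$ in its antidiagonal. This operation reverses products, fixes Toeplitz matrices, and exchanges the two kinds of companion.

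A subspace $\mathcal G$ \emph{generates under $A$} if it lies in no proper $A$-invariant subspace. A vector is \emph{cyclic} if its span generates, and $A$ is cyclic if it has a cyclic vector. Equivalently, all eigenvalues of $A$ in the algebraic closure $\overline F$ have geometric multiplicity one. We use the same terms for row vectors, with $A$ acting on the right. The column $e_1$ and the row $e_n^T$ are cyclic for $Z$.

\begin{lemma}\label{lcyc}
Suppose that $\mathcal G$ generates under $A$.

i) If $\im(A'-A)\subseteq\mathcal G$, then $\mathcal G$ generates under $A'$.

ii) If $A$ is cyclic, then every vector of $\mathcal G$ outside finitely many proper subspaces of $\mathcal G$ is cyclic for $A$.
\end{lemma}
\begin{proof}
A subspace containing $\mathcal G$ is $A$-invariant if and only if it is $A'$-invariant, which proves i). The invariant subspaces of a cyclic matrix correspond to the monic divisors of its characteristic polynomial. So there are finitely many, and no proper one contains $\mathcal G$.
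\end{proof}

Since $F$ is infinite, finitely many proper subspaces never cover a vector space.

\begin{lemma}\label{lfeed}
Let $N$ act on a finite-dimensional space $V$. Suppose that $\mathcal Y\subseteq V$ and $\mathcal W\subseteq V^*$ both generate under $N$, and let $\Lambda\subset\overline F$ be finite. Then there is $E\in\mathcal Y\otimes\mathcal W$ such that $N+E$ is cyclic and has no eigenvalue in $\Lambda$.
\end{lemma}
\begin{proof}
For an eigenvalue $\lambda$, take the image and kernel of $N-\lambda I$ over $\overline F$. The image does not contain $\mathcal Y$, and $\mathcal W$ does not vanish on the kernel. Choose $y\in\mathcal Y$ outside all these images and $w\in\mathcal W$ nonzero on each of these kernels.

For $c\ne0$, adding $c\,y\otimes w$ to $N$ lowers the geometric multiplicity of every old eigenvalue by one. Any new eigenvalue has geometric multiplicity one, since the update has rank one. For all but finitely many $c$, no new eigenvalue lies in $\Lambda$. The hypotheses persist by Lemma \ref{lcyc} i), so we may repeat this step. After $\dim V$ steps all geometric multiplicities are at most one, and those at points of $\Lambda$ are zero.
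\end{proof}

\subsection{Problem Statement}
For $M\in F^{n\times n}$, let $\Toep(M)$ be the least $k\ge1$ such that $M$ is a product of $k$ Toeplitz matrices in $F^{n\times n}$. We consider three tasks:
\begin{itemize}
\item Find an upper bound on $\Toep(M)$ that matches \eqref{elow} up to a constant factor for every $M$.
\item Decide how far the number of factors, or the class of factors, can be reduced.
\item Compute a factorization of nearly minimal length.
\end{itemize}
They are treated in Sections 4, 5 and 6, respectively.

\section{The Factorization Property of LDR Matrices}
We first construct a matrix of displacement rank one with a prescribed column. This plays the role of \cite[Theorem 4.1]{Z}. Here the matrix must also be invertible and commute with a given operator.

\begin{lemma}\label{lcol}
Let $R$ be a row companion with cyclic vector $g$. There is an invertible $X$ with $XR=RX$, $Xe_1=g$ and $\delta(X)\le1$ that is a product of two Toeplitz matrices.
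\end{lemma}
\begin{proof}
Let $C$ be the column companion with the same characteristic polynomial as $R$. By the Cayley--Hamilton theorem, $RK(R,x)=K(R,x)C$ for every vector $x$. So every $K(R,x)$ is Toeplitz, by \eqref{eint}. The matrix $K(R,e_1)$ is unit upper triangular, so its inverse is Toeplitz too. Put
\[
X=K(R,g)\,K(R,e_1)^{-1}.
\]
This matrix is invertible, commutes with $R$, and sends $e_1$ to $g$. If $R=Z+e_1u^T$, then $ZX-XZ=gu^T-e_1u^TX$, so $\delta(X)\le1$.
\end{proof}

\begin{theorem}\label{tred}
Let $A\in F^{n\times n}$ be cyclic. Let $\mathcal G$ be a subspace of dimension $s+1$ that contains $e_1$ and $\im(A-Z)$. Then there is a product $P$ of $2s$ invertible Toeplitz matrices such that $P^{-1}AP$ is a row companion.
\end{theorem}
\begin{proof}
We use induction on $s$. If $s=0$, then $A$ is a row companion and $P=I$.

Let $s\ge1$. Since $\mathcal G$ contains $e_1$, it generates under $Z$, and hence under $A$. By Lemma \ref{lcyc} ii), it contains a vector $b\notin Fe_1$ that is cyclic for $A$. Choose a splitting $\mathcal G=Fe_1\oplus\mathcal G'$ with $b\in\mathcal G'$. Splitting the columns of $A-Z$ accordingly gives
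\[
A=R+E,\qquad R\text{ a row companion},\qquad \im E\subseteq\mathcal G'.
\]
The space $\mathcal G'$ contains $b$, so it generates under $A$, and hence under $R$. As $R$ is cyclic, $\mathcal G'$ contains a cyclic vector $g$ for $R$. Take $X$ from Lemma \ref{lcol}. Then
\[
X^{-1}AX=R+X^{-1}EX .
\]
The space $X^{-1}\mathcal G'$ has dimension $s$. It contains $X^{-1}g=e_1$ and the image of $X^{-1}EX$, so it contains $\im(X^{-1}AX-Z)$. The induction hypothesis gives a matrix $P'$ for $X^{-1}AX$, and we take $P=XP'$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Factorization Theorem for LDR Matrices]\label{tmain}
For every $M\in F^{n\times n}$,
\[
\delta(M)/2+1\ \le\ \Toep(M)\ \le\ 2\delta(M)+9 .
\]
If $M$ is invertible, then $\Toep(M)\le2\delta(M)+1$.
\end{theorem}
\begin{proof}
The lower bound is \eqref{elow}. Put $r=\delta(M)$.

\emph{Invertible matrices.} Let $C=Z+ve_n^T$ with $v=M^{-1}ZMe_n$. The matrix $ZM-MC$ has last column zero and agrees with $ZM-MZ$ elsewhere. Hence $\mathcal G=\im(ZM-MC)+Fe_1$ has dimension $r+1$. The matrix $A=MCM^{-1}$ is cyclic and $\im(A-Z)\subseteq\mathcal G$. Theorem \ref{tred} gives a product $P$ of $2r$ Toeplitz matrices such that $R=P^{-1}AP$ is a row companion. Now $R(P^{-1}M)=(P^{-1}M)C$, so $P^{-1}M$ is Toeplitz.

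\emph{Arbitrary matrices.} We will construct cyclic matrices $A,B$ near $Z$ with $AM=MB$, and then apply Theorem \ref{tred} on both sides.

Step 1. The matrix $D=ZM-MZ$ has rank at most $r+2$ and maps $\ker M$ into $\im M$. Choose a basis of $D(\ker M)$, written as the columns of a matrix $MY$. Complete it to a basis of $\im D$ by the columns of a matrix $G$. Then $D=GH_1^T+MYH^T$ for some $H_1,H$. The matrix $H_1^T$ vanishes on $\ker M$, so $H_1^T=W^TM$ for some $W$. Therefore
\[
A=Z-GW^T\quad\text{and}\quad B=Z+YH^T\quad\text{satisfy}\quad AM=MB .
\]
Let $\mathcal W$ be spanned by $e_n^T$ and the rows of $W^T$, and let $\mathcal Y$ be spanned by $e_1$ and the columns of $Y$. Then $\dim\mathcal W+\dim\mathcal Y\le r+4$. By Lemma \ref{lcyc} i), $\mathcal W$ generates under $A$ and $\mathcal Y$ generates under $B$.

Step 2. The space $\im M$ is $A$-invariant. Under the restriction of $A$, it is generated by $M\mathcal Y$, and its dual is generated by the restriction of $\mathcal W$. Lemma \ref{lfeed} gives a matrix $E$, with columns in $\mathcal Y$ and rows in $\mathcal W$, such that $N=(A+ME)|_{\im M}$ is cyclic. Replace $A$ by $A+ME$ and $B$ by $B+EM$. We still have $AM=MB$. The rows of $A-Z$ lie in $\mathcal W$ and the columns of $B-Z$ lie in $\mathcal Y$, so
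\[
\rank(A-Z)+\rank(B-Z)\le r+4 .
\]
Let $\mathcal G$ be spanned by $e_1$ and the columns of $A-Z$, and let $\mathcal H$ be spanned by $e_n^T$ and the rows of $B-Z$. They generate under $A$ and $B$ respectively, and $\dim\mathcal G+\dim\mathcal H\le r+6$.

Step 3. Let $\Lambda$ be the spectrum of $N$. Apply Lemma \ref{lfeed} to the operator induced by $A$ on $F^n/\im M$, using the image of $\mathcal G$ and the whole dual space. This adds to $A$ a matrix that has columns in $\mathcal G$ and vanishes on $\im M$. The new $A$ is block triangular, with two cyclic diagonal blocks whose spectra are disjoint. Hence it is cyclic.

Similarly, $B$ preserves $\ker M$ and induces an operator similar to $N$ on $F^n/\ker M$. Apply Lemma \ref{lfeed} to $B|_{\ker M}$, using the whole space $\ker M$ and the restriction of $\mathcal H$. This adds to $B$ a matrix with columns in $\ker M$ and rows in $\mathcal H$, and makes $B$ cyclic. Neither change affects $AM=MB$.

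Step 4. Apply Theorem \ref{tred} to $A$ and to $B^\sharp$. We obtain a row companion $P^{-1}AP$ and a column companion $QBQ^{-1}$, where $P$ and $Q$ together have
\[
2(\dim\mathcal G-1)+2(\dim\mathcal H-1)\le2r+8
\]
Toeplitz factors. By \eqref{eint}, $T=P^{-1}MQ^{-1}$ is Toeplitz, and $M=PTQ$.
\end{proof}

The Toeplitz number thus inherits, up to constants, the good behavior of a matrix rank.

\begin{coro}\label{cor}
The following bounds hold for every $n$.

i) If a complex matrix $M$ is a limit of products of $k$ Toeplitz matrices, then $\Toep(M)\le4k+5$.

ii) If $M\in F^{n\times n}$ is a product of $k$ Toeplitz matrices over an extension field, then it is a product of $4k+5$ over $F$.

iii) $\Toep(M+M')\le4\Toep(M)+4\Toep(M')+1$.

iv) $\Toep(M)\le4\rank M+9$.
\end{coro}
\begin{proof}
The inequality $\delta\le2k-2$ is preserved under limits and does not depend on the field. This gives i) and ii). Parts iii) and iv) follow from Lemma \ref{lbasic} i).
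\end{proof}

Part i) shows that the border factorization length of \cite{JK} is, in the Toeplitz case, within a constant factor of the exact length.

\section{Bounds on the Number of Factors}
In this section $F=\mathbb C$, and ``generic'' means outside a proper Zariski closed subset. For a Toeplitz matrix $T=(t_{i-j})$, let $T'=(t_{i-j-1})$, where $t_{-n}=0$. Put
\[
v=T'e_n=(0,t_{1-n},\dots,t_{-1})^T,\qquad u^T=e_1^TT'=(t_{-1},\dots,t_{1-n},0).
\]
Comparing entries gives
\begin{equation}\label{eshift}
T'=TZ+ve_n^T=ZT+e_1u^T,\qquad ZT-TZ=ve_n^T-e_1u^T .
\end{equation}
For a product $M=T_1\cdots T_k$, we write $u_i,v_i$ for the vectors belonging to $T_i$, and we put $P_i=T_1\cdots T_i$ and $Q_i=T_{i+1}\cdots T_k$.

\subsection{General Toeplitz Factors}
Each further factor normally raises the displacement rank by two. The next lemma shows that preventing this costs parameters.

\begin{lemma}\label{ldim}
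Let $n\ge2k$ and $\alpha=k-1-\lfloor r/2\rfloor\ge0$. The $k$-tuples of invertible Toeplitz matrices with $\delta(T_1\cdots T_k)\le r$ form a set of dimension at most
\[
k(2n-1)-\alpha(n-2k+1).
\]
\end{lemma}
\begin{proof}
By \eqref{eshift},
\[
ZM-MZ=\sum_{i=1}^kP_{i-1}(v_ie_n^T-e_1u_i^T)Q_i .
\]
Deleting the first row and last column kills two of these $2k$ terms of rank at most one. So $\Delta(M)=GH^T$, where $G$ and $H$ have $2k-2$ columns. Up to order and sign, the columns of $G$ are
\[
P_{i-1}v_i,\quad P_{i-1}T_ie_1\qquad(1\le i\le k-1),
\]
taken modulo $e_1$. The rows of $H^T$ are $u_i^TQ_i$ and $e_n^TT_iQ_i$ for $2\le i\le k$, taken modulo $e_n^T$. By Sylvester's inequality the nullities of $G$ and $H$ sum to at least $2k-2-r$. One of them is therefore at least $\alpha$.

Suppose it is that of $G$. Then $\alpha$ of the displayed vectors lie in the span of $e_1$ and their predecessors. Fix their positions, for which there are finitely many choices. Choose the data $v_1,T_1e_1,v_2,T_2e_1,\dots$ in this order. They are disjoint groups of $n-1$ or $n$ coordinates of the tuple. At each of the fixed positions, $P_{i-1}$ is already known and invertible, so the group is confined to a subspace of dimension at most $2k-2$ determined by the earlier data. Each such position lowers the dimension by at least $n-2k+1$. For $H$, argue in the same way starting from $T_k$.
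\end{proof}

Let $\mathcal D_r=\{M:\delta(M)\le r\}$, where $r\le n-1$. The map $\Delta$ is linear and surjective, and its kernel has dimension $2n-1$. Hence $\mathcal D_r$ is irreducible, and
\[
\dim\mathcal D_r=2n-1+r(2n-2-r)=(2r+2)n-(r+1)^2 .
\]

\begin{theorem}\label{tlower}
i) For $n\ge2k$, a product of $k$ generic Toeplitz matrices has $\delta=2k-2$, so it attains equality in \eqref{elow}.

ii) For $r\ge1$ and $n\ge4(r+1)^2$, a generic $M\in\mathcal D_r$ satisfies
\[
\lceil3r/2\rceil+1\le\Toep(M)\le2r+1 .
\]
\end{theorem}
\begin{proof}
Part i) is clear for $k=1$. For $k\ge2$, apply Lemma \ref{ldim} with $r=2k-3$, so that $\alpha=1$.

In ii), a generic $M$ is invertible because $I\in\mathcal D_r$. This gives the upper bound, and it forces all factors of $M$ to be invertible. Take $k=\lceil3r/2\rceil$, padding shorter products with identity matrices. In Lemma \ref{ldim} we then have $2k-\alpha=2r+1$, $\alpha\le r$ and $2k-1\le3r$. So the invertible members of $\mathcal D_r$ with $\Toep(M)\le k$ form a constructible set of dimension at most $(2r+1)n+3r^2$. This is less than $\dim\mathcal D_r$.
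\end{proof}

\subsection{Triangular and Circulant Factors}
The additive formula in Lemma \ref{lbasic} iv) uses only triangular Toeplitz matrices, and half of the factors in Theorem \ref{tred} are triangular. We now determine the cost of using no others.

An \emph{$f$-circulant} is a polynomial in $Z_f=Z+fe_1e_n^T$. Equivalently, it is a Toeplitz matrix with $t_{-j}=ft_{n-j}$ for $1\le j<n$. Call a Toeplitz matrix \emph{special} if it is upper triangular or is an $f$-circulant for some $f\in\mathbb C$. The values $f=0,1,-1$ give the lower triangular, circulant and skew-circulant matrices.

\begin{theorem}\label{ttri}
Let $n\ge4$.

i) Every invertible $M\in\mathcal D_r$ is a product of $O(\sqrt{n(r+1)})$ triangular Toeplitz matrices. The implied constant is absolute.

ii) Let $S_1,\dots,S_m$ be generic Toeplitz matrices. Every factorization of $S_1\cdots S_m$ into special matrices has more than $\sqrt{m(n-1)}-m-1$ factors.

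Consequently, for $0\le r\le n-1$, the worst case over invertible members of $\mathcal D_r$ is $\Theta(\sqrt{n(r+1)})$, both for triangular and for special factors.
\end{theorem}

For the upper bound, define the \emph{cost} of an invertible matrix as its least number of triangular Toeplitz factors. Cost is subadditive under products and is unchanged by inversion and transposition. A \emph{shear} is a matrix $I+X$ with $X$ supported on $\mathcal I\times\mathcal J$, where $\mathcal I$ and $\mathcal J$ are disjoint intervals of indices. We use two identities. The first is Whitehead's:
\begin{equation}\label{ewhite}
\begin{pmatrix}S&0\\0&S^{-1}\end{pmatrix}=\sigma(S)\sigma(I)^{-1},\quad
\sigma(S)=\begin{pmatrix}I&S\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-S^{-1}&I\end{pmatrix}\begin{pmatrix}I&S\\0&I\end{pmatrix}.
\end{equation}
The second holds whenever $x^2=y^2=yx=0$:
\begin{equation}\label{ecomm}
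(I+x)(I+y)(I-x)(I-y)=I+xy .
\end{equation}

\begin{lemma}\label{lshear}
For $n\ge4$, a shear $I+X$ has cost $O(\delta(X)+1)$.
\end{lemma}
\begin{proof}
Let $h=\lfloor n/2\rfloor$. Divide the indices into the first $h$, the last $h$, and a middle index if $n$ is odd. For an $h\times h$ matrix $Y$, let $E_-(Y)$ and $E_+(Y)$ be the identity with $Y$ added in the lower left and upper right corner, respectively. Both maps turn sums into products. Below, $L$ and $U$ are lower and upper triangular Toeplitz matrices of order $h$, and \eqref{ewhite} is applied to the two outer blocks.

The matrices $E_-(L)$ and $E_+(U)$ are triangular Toeplitz. So $\sigma(I)$ has cost at most three. Conjugation by $\sigma(I)$ takes $E_-(Y)$ to $E_+(-Y)$. Hence all of $E_\pm(L)$ and $E_\pm(U)$ have bounded cost.

Let $L$ be invertible. By \eqref{ewhite}, the block diagonal matrix with outer blocks $L^{-1},L$ has bounded cost. Conjugation by it takes $E_-(Y)$ to $E_-(LYL)$. Conjugation by a lower triangular Toeplitz matrix of order $n$ with leading block $L$ takes $E_-(Y)$ to $E_-(LYL^{-1})$. Combining the two, $E_-(L^2U)$ has bounded cost. For arbitrary $L$, use
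\[
4cL=(L+cI)^2-(L-cI)^2
\]
with generic $c$ to see that $E_-(LU)$ has bounded cost. By Lemma \ref{lbasic} iv), $E_\pm(Y)$ has cost $O(\delta(Y)+1)$.

Now cut a general $X$ along the blocks into at most nine pieces. Their pairwise products vanish, and each has displacement rank at most $\delta(X)+4$. We may thus assume that each of $\mathcal I,\mathcal J$ lies in one block. The case of different outer blocks has been treated. Up to transposition and conjugation by $\sigma(I)$, two cases remain.

If both intervals lie in the first block, view $X$ as an $h\times h$ matrix and let $\Pi$ be the coordinate projection onto $\mathcal J$. Then $X\Pi=X$ and $\Pi X=0$. Apply \eqref{ecomm} with $I+x=E_+(X)$ and $I+y=E_-(\Pi)$.

Otherwise $n$ is odd and $X=e_{h+1}w^T$, with $w$ supported in the first block. If $w_1=0$, then $I+e_1w^T$ has bounded cost by the previous case, and
\[
I+e_{h+1}w^T=(I+Z^h)(I+e_1w^T)(I+Z^h)^{-1}(I-e_1w^T).
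\]
The remaining factor $I+w_1e_{h+1}e_1^T$ is given by \eqref{ecomm} with $x=e_{h+1}e_2^T$ and $y=w_1e_2e_1^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ttri} i)]
After removing a scalar factor, assume $\det M=1$. We describe a step that reduces $W\oplus I$, with $W$ invertible of order $s\ge2$, to $W'\oplus I$, with $W'$ of order $t=\lceil s/2\rceil$.

View the first $t$ columns of $W$ as linearly independent polynomials of degree less than $s$. Choose $t$ distinct points at which their evaluation matrix is invertible, and let $p$ be the monic polynomial with these roots. Reduction modulo $p$ has a $t\times s$ matrix $[\,I\,|\,Y\,]$. Each of its columns is the previous one multiplied by a fixed column companion, so $\delta(Y)\le1$. By the choice of $p$, the block $a$ in
\[
\widetilde W=\begin{pmatrix}I&Y\\0&I\end{pmatrix}W=\begin{pmatrix}a&b\\c&e\end{pmatrix}
\]
is invertible. With $S=e-ca^{-1}b$ we have
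\[
\widetilde W=\begin{pmatrix}I&0\\ca^{-1}&I\end{pmatrix}\begin{pmatrix}a&0\\0&S\end{pmatrix}\begin{pmatrix}I&a^{-1}b\\0&I\end{pmatrix}.
\]
Put $W'=a(I_{2t-s}\oplus S)$. Then
\[
a\oplus S=(W'\oplus I)(I_{2t-s}\oplus S^{-1}\oplus S),
\]
and the last factor is a product of six shears by \eqref{ewhite}.

The matrix $S^{-1}$ is a block of $\widetilde W^{-1}$. By Lemma \ref{lbasic}, each of $a^{\pm1},b,c,S^{\pm1}$ has displacement rank at most $\delta(W)+O(1)$. Hence $\delta(W')\le2\delta(W)+c_0$ for an absolute constant $c_0\ge1$. Each of the nine shears used has displacement rank $O(\delta(W)+1)$, and also $O(s)$ because of its support. By Lemma \ref{lshear} the step costs $O(\min\{\delta(W)+1,s\})$.

Start with $W=M$. After $j$ steps the order is $\lceil n/2^j\rceil$, and $\delta(W)+c_0\le2^j(r+c_0)$. Shears have determinant one, so the process ends with $W=(1)$. The total cost is
\[
O\Big(\sum_{j\ge0}\min\{2^j(r+1),\,2^{-j}n\}\Big)=O\big(\sqrt{n(r+1)}\big).\qedhere
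\]
\end{proof}

The lower bound uses a differential form that is nearly additive under multiplication. On the invertible Toeplitz matrices define
\[
\theta=\tr(T^{-1}\,dT'),\qquad\omega=d\theta .
\]
For Toeplitz tangent vectors $X,Y$ this means
\begin{equation}\label{eomega}
\omega(X,Y)=\tr(T^{-1}YT^{-1}X')-\tr(T^{-1}XT^{-1}Y').
\end{equation}

\begin{lemma}\label{lform}
i) The form $\omega$ has rank $2n-2$ at a generic point.

ii) Suppose that $T,X,Y$ are all upper triangular, or all $f$-circulant with the same $f$. If $X$ and $Y$ have zero diagonal, then $\omega(X,Y)=0$ at $T$.

iii) Let $M=T_1\cdots T_k$ be invertible. Let $G$ have the columns $P_{i-1}v_i,\ P_{i-1}e_1$, and let $H^T$ have the corresponding rows $e_n^TP_i^{-1},\ -u_i^TP_i^{-1}$, for $1\le i\le k$. Then
\[
GH^T=Z-MZM^{-1},\qquad\sum_{i=1}^k\theta(T_i)=\tr(ZM^{-1}dM)+\tr(H^TdG).
\]
\end{lemma}
\begin{proof}
i) Let $B_a$ have ones on the diagonal $i-j=a$ and zeros elsewhere. Then $B_a'=B_{a+1}$. The trace of $B_aB_b$ is $n-|a|$ if $a+b=0$, and zero otherwise. So at $T=I$, the value $\omega(B_a,B_b)$ is $|a|-|b|=\pm1$ if $a+b=-1$, and zero otherwise. The pairs $(a,-1-a)$ with $0\le a\le n-2$ give rank $2n-2$. This is the largest possible rank in dimension $2n-1$, so it is the generic rank.

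ii) In the triangular case, both products in \eqref{eomega} are strictly upper triangular. In the other case $X'=Z_fX$ and $Y'=Z_fY$, and all the matrices involved commute.

iii) By \eqref{eshift}, index $i$ contributes $P_{i-1}ZP_{i-1}^{-1}-P_iZP_i^{-1}$ to $GH^T$, and these terms telescope. Put $\lambda_i=\tr(ZP_i^{-1}dP_i)$ and $\Omega=P_{i-1}^{-1}dP_{i-1}$. Since $P_i^{-1}dP_i=T_i^{-1}\Omega T_i+T_i^{-1}dT_i$,
\[
\lambda_i-\lambda_{i-1}=\tr(ZT_i^{-1}dT_i)-\tr\big((ZT_i-T_iZ)T_i^{-1}\Omega\big).
\]
The contribution of index $i$ to $\tr(H^TdG)$ is
\[
e_n^TT_i^{-1}dv_i+\tr\big((ZT_i-T_iZ)T_i^{-1}\Omega\big).
\]
The two expressions add up to $\theta(T_i)$, because $T_i'=T_iZ+v_ie_n^T$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ttri} ii)]
Suppose that $k$ special factors suffice for a Zariski dense set of tuples $(S_1,\dots,S_m)$. Consider the invertible solutions of
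\[
S_1\cdots S_m=T_1\cdots T_k
\]
with every $T_i$ special, recording a parameter $f_i$ for each circulant-type factor. There are finitely many ways to assign the two types to the factors. Hence some irreducible family $\mathcal X$ of solutions, with fixed types, dominates the space of tuples $(S_j)$. By generic smoothness we may shrink $\mathcal X$ so that it is smooth and this projection is a submersion. We may also assume that $\omega$ has rank $2n-2$ at every $S_j$.

Apply Lemma \ref{lform} iii) to both factorizations, obtaining $(G_T,H_T)$ and $(G_S,H_S)$. Put $G=[G_T|G_S]$ and $H=[H_T|-H_S]$. These matrices have $2(k+m)$ columns, and on $\mathcal X$
\[
GH^T=0,\qquad\sum_i\theta(T_i)-\sum_j\theta(S_j)=\tr(H^TdG).
\]
Shrink $\mathcal X$ again so that a fixed set of $a$ columns, forming a matrix $G_0$, is a basis of $\im G$. Write $G=G_0\Phi$. The matrix $\Phi$ contains an identity block, so it has at most $a(2k+2m-a)\le(k+m)^2$ nonconstant entries. From $GH^T=0$ we get $\Phi H^T=0$, and therefore
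\[
\tr(H^TdG)=\tr(H^TG_0\,d\Phi).
\]
The exterior derivative of this form vanishes on any two tangent vectors annihilated by $d\Phi$.

Fix a point of $\mathcal X$. Let $\mathcal V$ be the space of tangent vectors along which $\Phi$, the parameters $f_i$ and the diagonal entries of the $T_i$ have derivative zero. Its codimension is at most $(k+m)^2+2k$. On $\mathcal V$ every $\omega(T_i)$ vanishes by Lemma \ref{lform} ii), and so $\sum_j\omega(S_j)$ vanishes too.

The image of $\mathcal V$ under the submersion is thus an isotropic subspace, of codimension at most $(k+m)^2+2k$, for an alternating form of rank $2m(n-1)$. Such a subspace has codimension at least $m(n-1)$. Hence
\[
(k+m+1)^2>(k+m)^2+2k\ge m(n-1),
\]
which proves ii).

For the last assertion of the theorem we may assume $n\ge17$. Take
\[
m=\min\{\lfloor r/2\rfloor+1,\ \lfloor(n-1)/16\rfloor\}.
\]
Then $S_1\cdots S_m\in\mathcal D_r$, and the bound in ii) is at least $\frac12\sqrt{m(n-1)}$, which is of order $\sqrt{n(r+1)}$.
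\end{proof}

\section{Computing Toeplitz Factorizations}
The proof of Theorem \ref{tmain} needs only field operations. In particular, no eigenvalues have to be computed. For invertible $M$, form $A$ and $\mathcal G$ as in that proof, and repeat the following steps while $\dim\mathcal G>1$:

i) Sample $b\in\mathcal G$ until $b\notin Fe_1$ and $\det K(A,b)\ne0$. Split $\mathcal G=Fe_1\oplus\mathcal G'$ with $b\in\mathcal G'$, and read off $R$.

ii) Sample $g\in\mathcal G'$ until $\det K(R,g)\ne0$. Output $K(R,g)$ and $K(R,e_1)^{-1}$, and let $X$ be their product.

iii) Replace $(M,A,\mathcal G)$ by $(X^{-1}M,\ X^{-1}AX,\ X^{-1}\mathcal G')$.

The final $M$ is Toeplitz and is the last factor.

For singular $M$ we also need the three matrices supplied by Lemma \ref{lfeed}. Each can be sampled from its linear space, together with a candidate cyclic vector. Success is certified by a Krylov determinant and, in Step 3, by the resultant of two characteristic polynomials.

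In every case, success follows from the nonvanishing of a polynomial of degree at most $2n^2$ in the sampled coordinates. This polynomial is nonzero by Lemma \ref{lcyc} or \ref{lfeed}. If coordinates are drawn from a fixed set of $4n^2$ elements of $F$, the Schwartz--Zippel lemma shows that each trial succeeds with probability at least $1/2$. Each trial and each update takes $O(n^3)$ operations. Together with \eqref{elow}, this proves the following statement.

\begin{theorem}
There is a randomized algorithm that, for every $M\in F^{n\times n}$, returns an exact Toeplitz factorization over $F$ in $O((\delta(M)+1)n^3)$ expected field operations. Its length is at most $4\Toep(M)+5$, and at most $4\Toep(M)-3$ if $M$ is invertible.
\end{theorem}

The count refers to exact arithmetic. We make no claim about the conditioning of the factors.

\section{Conclusion}
The matrices with short Toeplitz factorizations are exactly the matrices of low displacement rank, and a factorization within a constant factor of the shortest can be found in polynomial time. In the language of \cite{SSK,Z}, a Toeplitz-like layer of displacement rank $r$ equals a stack of $O(r+1)$ linear Toeplitz layers of the same width. With triangular or circulant-type layers, the depth needed for invertible matrices rises to $\Theta(\sqrt{n(r+1)})$. It remains open whether the generic Toeplitz number on $\mathcal D_r$ equals $2r+1$ for large $n$. Theorem \ref{tlower} confirms this for $r=1$.

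\end{document}
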